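# A Sharp Condition for the Convergence of Gradient Learning in Bayesian Auction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms find Bayes–Nash equilibria in many auctions, although the associated variational inequalities are not monotone and need not have a Minty solution. Bichler et al. (2023) showed that, in the first-price auction, the equilibrium is the only possible interior limit of gradient learning, and they asked whether learning can cycle in other auctions. Convergence of symmetric gradient play has since been proved when the gradient of a type is fractional-linear in its own bid and slope. We allow payoffs that depend nonlinearly on a bidder's own bid and on all lower bids, and we let types learn asynchronously. If a smooth increasing equilibrium exists, a local inequality for the price of the last prize yields global convergence. This covers generalized second-price auctions and risk-averse bidders. If a single winner pays a weighted average of the ordered bids, the inequality is necessary and sufficient for convergence under all learning schedules. Finally, for every $k\ge4$ we give a prior for which the plain gradient flow of the $k$-th price auction has periodic orbits.

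## 1 Introduction

Auction theory predicts bidding by means of the Bayes–Nash equilibrium (BNE). With symmetric, risk-neutral bidders and independent private values, efficient auctions in which losers pay nothing all raise the same expected revenue (Krishna 2009). This equivalence presupposes that bidders have found the equilibrium. We show that whether they find it depends on the payment rule.

### 1.1 Equilibrium learning

In gradient learning, a player repeatedly adjusts her strategy in the direction of higher payoff. The rest points solve a variational inequality (VI). The usual convergence proofs require this VI to be monotone or to satisfy the Minty condition, which says that the gradient points towards the equilibrium on average over types. Without such a condition, learning may cycle even if the rest point is unique.

### 1.2 Learning in auctions

Bichler, Lunowa, Oberlechner, Pieroth, and Wohlmuth (2023) showed that both conditions fail in the first-price auction. Their positive result is conditional: the BNE is the only interior solution of the VI among uniformly increasing bid functions, so gradient learning finds it if it converges there. They left open whether other auctions admit cycles or divergence.

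Bichler, Hierhager, and Höhener (2026) proved convergence for *Möbius pricing games*, which include the first-price auction. In these games, the gain from overtaking a rival is an affine function of one's own bid. The Möbius structure is generally lost with risk aversion. It is also lost when this gain depends on the bid of a third party, as in the generalized second-price (GSP) auction. The gradient of a type then depends on the bids of all lower types, and the dynamics need not preserve the order between strategies.

### 1.3 Contributions

As in both papers, all bidders share one bid function. We assume that a symmetric $C^1$ equilibrium with positive slope exists. Learning rates may depend on time and type, and they may vanish temporarily.

First, we prove global convergence for position auctions with nonlinear utilities, correlated types, and payments that depend on all lower bids (Theorem 4.1). Apart from a sign assumption, the only condition concerns the derivatives of the payoff from the last prize at zero bids. It holds automatically for first-price, second-price, generalized first-price, and GSP auctions. For learning rates bounded away from zero, we obtain rates of convergence.

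Second, we characterize convergence exactly when a single risk-neutral winner pays $\sum_j\lambda_jb_j$, where $b_1\ge\dots\ge b_n$ are the bids and values are independent (Theorem 5.1). Learning converges from every initial strategy and under every schedule **if and only if**

$$n\lambda_1+(n-1)\lambda_2\ \ge\ \sum_{j=3}^n(n+1-j)\lambda_j. \tag{1}$$

The condition does not involve the prior. Among the $k$-th price auctions, exactly the first- and second-price auctions satisfy it.

Third, cycles also occur with a constant learning rate. For all $n\ge k\ge4$ and a suitable prior, the gradient flow of the $k$-th price auction has periodic orbits arbitrarily close to its unique stationary point (Theorem 6.1). This answers the question of whether gradient learning can cycle in symmetric auctions with independent private values.

## 2 Related Literature

The closest work on *last-iterate convergence* is Bichler, Hierhager, and Höhener (2026). We take from it the use of viscosity solutions for symmetric gradient play and the idea of examining the gradient where the bid error is largest. Within the Möbius class, that paper also treats pooling, uniqueness of trajectories, optimal rates, and gradient noise, none of which we address. It does not cover nonlocal gradients or asynchronous updates. Bichler and Höhener (2026) compute Lyapunov functions numerically for strategies with a few linear pieces.

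A second stream concerns *time averages*. Ahunbay and Bichler (2024) study the uniqueness of Bayesian coarse correlated equilibria in first-price and all-pay auctions. Bürgermeister et al. (2026) introduce a refinement tailored to gradient learners in discretized auctions.

On the side of *equilibrium analysis*, Gomes and Sweeney (2014) characterize the efficient BNE of the GSP auction and determine when it exists. Third-price and $k$-th price auctions are studied by Kagel and Levin (1993) and Monderer and Tennenholtz (2000).

Several of our *techniques* are classical. Exponential weights for Volterra equations go back to Bielecki (1956). Chazan and Miranker (1969) showed that a dominance condition characterizes the convergence of asynchronous linear iterations with delays. Theorem 5.1 is in the same spirit, but our learners always use current gradients. Section 6 combines the linear chain trick (MacDonald 1978) with the Hopf bifurcation theorem, and Appendix A follows Barles and Souganidis (1991).

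## 3 Preliminaries

This section introduces the auctions, the learning dynamics, and a substitute for the Minty condition.

### 3.1 Abstract setting

There are $n\ge2$ bidders and $1\le K\le n-1$ prizes. We write $m:=n-K+1$. The types have a symmetric, continuous, positive density on $[0,1]^n$, with marginal distribution $F$ and marginal density $f$. Let $X$ be the type of a given bidder and $Y_1\ge\dots\ge Y_{n-1}$ the types of her rivals. Put $Y_0:=1$.

If the sorted bids are $b_1\ge\dots\ge b_n$ and she has rank $r$, her payoff is

$$u_r(x,y;\,b_r,b_{r+1},\dots,b_n).$$

The functions $u_r$ are $C^2$, and $u_r=0$ for $r>K$. We write $\partial_bu_r$ for the derivative in her own bid. The gain from winning a tie for rank $r$ at bid $b$ is

$$\Delta_r(x,y;b,z):=u_r(x,y;b,b,z)-u_{r+1}(x,y;b,z),$$

where $z=(z_{r+1},\dots,z_{n-1})$ lists the bids below the tie.

For $0<\delta<\Lambda$, the admissible strategies are

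$$\mathcal B:=\{\beta\in W^{1,\infty}(0,1):\ \beta(0)=0,\ \delta\le\beta'\le\Lambda\text{ a.e.}\}.$$

**Throughout, we assume that there is a symmetric BNE $\beta^*\in C^1([0,1])$ with $\beta^*(0)=0$ and $\delta<\beta^{*\prime}<\Lambda$.** The bounds $\delta$ and $\Lambda$ are otherwise arbitrary. With $L:=\Lambda/\min f$, the error $d:=\beta-\beta^*$ of any $\beta\in\mathcal B$ satisfies

$$|d(x)-d(y)|\le L|F(x)-F(y)|,\qquad |d|\le LF. \tag{2}$$

Let $g_r(x)$ be the density of $Y_r$ at $x$ given $X=x$, and let $\mathbb E_r$ denote expectation given $X=Y_r=x$. Define

$$a(x,\beta):=\sum_{r=1}^Kg_r(x)\,\mathbb E_r\,\Delta_r\big(x,Y;\beta(x),\beta(Y_{r+1}),\dots,\beta(Y_{n-1})\big),$$

$$c(x,\beta):=-\sum_{r=1}^K\mathbb E\Big[\partial_bu_r\big(x,Y;\beta(x),\beta(Y_r),\dots,\beta(Y_{n-1})\big)\,\mathbf 1_{\{Y_{r-1}>x>Y_r\}}\,\Big|\,X=x\Big].$$

Both extend continuously to $[0,1]\times\mathcal B$, where $\mathcal B$ carries the supremum norm.

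A bid $b$ against rivals who use $\beta$ obtains rank $r$ if $Y_{r-1}>\beta^{-1}(b)>Y_r$. At $b=\beta(x)$, differentiating the expected payoff in the threshold $\beta^{-1}(b)$ gives $a$, and differentiating the integrands gives $-c$. The payoff gradient of type $x$ is therefore $v(x,\beta,\beta'(x))$, where

$$v(x,\beta,p):=\frac{R(x,\beta,p)}{p},\qquad R(x,\beta,p):=a(x,\beta)-c(x,\beta)\,p.$$

For first- and second-price auctions, $v$ represents the Gateaux derivative of Bichler et al. (2023) in $L^2(F)$. The first-order condition of the BNE is $R(x,\beta^*,\beta^{*\prime}(x))=0$ on $(0,1)$.

### 3.2 Symmetric gradient learning

A *schedule* is a bounded continuous function $\kappa:[0,\infty)\times[0,1]\to[0,\infty)$ such that every $x\in(0,1]$ has a compact neighborhood $I$ in $[0,1]$ with

$$\int_0^\infty\min_{y\in I}\kappa(t,y)\,\mathrm dt=\infty. \tag{3}$$

Thus types may pause, but they may not stop learning. The dynamics are

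$$\partial_t\beta(t,x)=\kappa(t,x)\,v\big(x,\beta(t,\cdot),\partial_x\beta(t,x)\big). \tag{4}$$

The plain gradient flow has $\kappa\equiv1$. Since kinks can form, we interpret (4) in the viscosity sense (Crandall and Lions 1983).

**Problem 1 (Trajectory).** Find a continuous $\beta:[0,\infty)\times[0,1]\to\mathbb R$ with $\beta(t,\cdot)\in\mathcal B$ for all $t$ and with the following property. Let $t>0$ and $0<x<1$, let $\varphi$ be $C^1$ near $(t,x)$, and put $p=\partial_x\varphi(t,x)$. Then, with local extrema taken over times at most $t$:

- if $\beta-\varphi$ has a local maximum at $(t,x)$ and $p>\delta$, then $\partial_t\varphi\le\kappa\,v(x,\beta(t,\cdot),p)$ there;
- if $\beta-\varphi$ has a local minimum at $(t,x)$ and $p<\Lambda$, then $\partial_t\varphi\ge\kappa\,v(x,\beta(t,\cdot),p)$ there.

At such extrema, $p\in[\delta,\Lambda]$ holds automatically. Every classical solution of (4) that stays in $\mathcal B$ is a trajectory. The exceptions for $p=\delta$ and $p=\Lambda$ correspond to enforcing the slope bounds by clipping bids from the lowest type upwards. Appendix A shows that a trajectory exists for every schedule and every initial strategy in $\mathcal B$.

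### 3.3 A pointwise Minty condition

We ask the gradient to point towards the equilibrium only where a weighted error peaks. Let $A,\mu>0$, $\varepsilon\ge0$, and $0\le s<1$. We say that $\mathrm{PM}(A,\varepsilon,s,\mu)$ holds if

$$\frac{R(x,\beta,p)}{d(x)}\le-\mu F(x)^{m-2} \tag{5}$$

for all $\beta\in\mathcal B$, $x\in(0,1)$, and $p\in[\delta,\Lambda]$ such that $d(x)\ne0$, $|d(x)|\ge\varepsilon F(x)$, and

$$\frac{|d(y)|}{|d(x)|}\le\Big(\frac{F(y)}{F(x)}\Big)^se^{-A(x-y)}\quad(0<y\le x),\qquad \frac{p-\beta^{*\prime}(x)}{d(x)}\ge\frac{sf(x)}{F(x)}+A. \tag{6}$$

**Lemma 3.1.** *Assume $\mathrm{PM}(A,\varepsilon,s,\mu)$. Let $\Psi=F^se^\Gamma$ with $\Gamma\in C^1([t_0,\infty)\times[0,1])$. Suppose that, for $x>0$,*

$$\Psi\ge\varepsilon F,\qquad\partial_x\Gamma\ge A,\qquad\text{and}\qquad\partial_t\Gamma\ge-\frac{\mu\kappa F^{m-2}}{\Lambda}\ \text{ wherever }\Psi\le LF.$$

*If a trajectory satisfies $|d|\le\Psi$ at time $t_0$, then it does so at all later times.*

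*Proof.* For $\eta>0$, put $\Psi_\eta:=\Psi\,e^{\eta(1+t)}(1-x)^{-\eta}$ for $0<x<1$. We claim that $|d|<\Psi_\eta$. This holds at time $t_0$. On bounded time intervals it also holds near $x=1$, and it holds near $x=0$ by (2) and $s<1$.

If the claim fails, there is therefore a first time $t>t_0$ at which $|d|=\Psi_\eta$ for some $x\in(0,1)$. Let $\varphi=\beta^*\pm\Psi_\eta$, with the sign of $d(t,x)$, and let $p=\partial_x\varphi(t,x)$. Since $\partial_x\log\Psi_\eta\ge sf/F+A$, the conditions (6) hold. Moreover, $\varepsilon F\le\Psi\le|d|\le LF$ at $(t,x)$.

For the positive sign, $\beta-\varphi$ has a maximum and $p>\delta$. For the negative sign, it has a minimum and $p<\Lambda$. In both cases, Problem 1 and (5) give

$$\partial_t\Gamma+\eta=\frac{\partial_t\varphi}{d}\le\frac{\kappa}{p}\cdot\frac Rd\le-\frac{\mu\kappa F^{m-2}}{\Lambda}.$$

This contradicts the hypothesis. Letting $\eta\to0$ and using continuity at the endpoints proves the lemma. ∎

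When some types pause, the barrier cannot shrink everywhere at once. We therefore lower it locally, according to the amount of learning that has taken place nearby.

**Lemma 3.2.** *Suppose there is an $A>0$ such that, for every $\varepsilon>0$, $\mathrm{PM}(A,\varepsilon,s,\mu)$ holds for some $s$ and $\mu$. Then, for every schedule, every trajectory converges uniformly to $\beta^*$.*

*Proof.* Fix $0<\varepsilon<L/e$ and the corresponding $s$ and $\mu$. Define $x_0\in(0,1)$ by $LF(x_0)^{1-s}=\varepsilon$, and let

$$\Theta(t):=\sup_{x>0}\frac{|d(t,x)|}{F(x)^se^{(A+1)x}}\le L.$$

Cover $[x_0,1]$ by the relative interiors of finitely many sets $I_i$ satisfying (3), and put $k_i(t):=\min_{I_i}\kappa(t,\cdot)$. Choose smooth $\chi_i\ge0$ supported in $I_i$ such that $\sum_i\chi_i\le1$, with equality on $[x_0,1]$. Choose $\gamma\in(0,1]$ with

$$\gamma\sum_i\|\chi_i'\|_\infty\le1,\qquad\gamma\le\mu F(x_0)^{m-2}/\Lambda.$$

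Suppose that $\Theta(t_0)\le\theta$ for some $\theta\ge e\varepsilon$. Set

$$\tau_i(t):=1-\exp\Big(-\int_{t_0}^tk_i\Big),\qquad\Gamma:=\log\theta+(A+1)x-\gamma\sum_i\chi_i(x)\tau_i(t).$$

Then $\partial_x\Gamma\ge A$ and $\partial_t\Gamma\ge-\gamma\kappa$. Also $\Psi=F^se^\Gamma\ge\varepsilon F^s\ge\varepsilon F$, so $\Psi\le LF$ at a positive $x$ implies $x\ge x_0$. Lemma 3.1 gives $|d|\le\Psi$ for $t\ge t_0$.

By (3), eventually $\tau_i\ge1/2$ for all $i$. From then on, the quotient defining $\Theta$ is at most $\theta e^{-\gamma/2}$ on $[x_0,1]$. On $(0,x_0]$ it is at most $\varepsilon\le\theta/e$ by (2). Hence $\Theta(t)\le\theta e^{-\gamma/2}$ for all large $t$.

The constant $\gamma$ does not depend on $\theta$ or $t_0$. Starting from $\theta=L$, finitely many repetitions give $\Theta(t)\le e\varepsilon$ for all large $t$. Thus $\limsup_t\|d(t,\cdot)\|_\infty\le e^{A+2}\varepsilon$, and $\varepsilon$ was arbitrary. ∎

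## 4 Position auctions

In this section, we assume that one of the following holds for all $r\le K$, all types, and all ordered bids in $[0,\Lambda]$:

- **(F)** the own bid is costly, that is, $\partial_bu_r<0$;
- **(S)** the own bid only determines the rank, and winning a tie is less attractive at a higher bid, that is, $\partial_bu_r=0$ and $\partial_b\Delta_r<0$.

These cases generalize the first- and the second-price auction. The price weights of the last prize are

$$\lambda_j:=-\frac{\partial u_K}{\partial b_{K+j-1}},\qquad j=1,\dots,m,$$

evaluated at zero bids and $x=y_K=\dots=y_{n-1}=0$. We assume that they do not depend on $y_1,\dots,y_{K-1}$. This is automatic for $K=1$, for private values, and for quasilinear utilities.

Let $T_3\ge\dots\ge T_m$ be the order statistics of $m-2$ independent uniform variables on $[0,1]$. Define the continuous function

$$M(s):=\Big(1+\frac s{m-1}\Big)\lambda_1+\lambda_2-\sum_{j=3}^m|\lambda_j|\,\mathbb E[T_j^s],\qquad0\le s\le1.$$

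Since $\mathbb E[T_j]=(m+1-j)/(m-1)$, the condition $M(1)>0$ reads

$$m\lambda_1+(m-1)\lambda_2>\sum_{j=3}^m(m+1-j)|\lambda_j|. \tag{7}$$

### 4.1 Reduction to the lowest types

Near type zero, only the competition for the last prize matters. Away from zero, the exponential weight makes the influence of lower types negligible.

**Lemma 4.1.** *If $0\le s<1$ and $M(s)>0$, then $\mathrm{PM}(A,0,s,\mu)$ holds for some $A,\mu>0$.*

*Proof.* Subtracting the first-order condition gives

$$R(x,\beta,p)=\big[a(x,\beta)-a(x,\beta^*)\big]-\beta^{*\prime}(x)\big[c(x,\beta)-c(x,\beta^*)\big]-c(x,\beta)\big(p-\beta^{*\prime}(x)\big).$$

Assume (6). Let $G(x):=\Pr[Y_K<x\mid X=x]$ and $W_i:=(F(Y_i)/F(x))^se^{-A(x-Y_i)}$. A bar denotes the average of a derivative along the segment from $\beta^*$ to $\beta$. Since $c\ge0$, the $u_r$ are $C^2$, and $|d|\le|d(x)|$ on $[0,x]$, we obtain

$$\frac{R(x,\beta,p)}{d(x)}\le\sum_{r=1}^Kg_r\,\mathbb E_r\Big[\overline{\partial_b\Delta_r}+\sum_{i=r+1}^{n-1}\big|\overline{\partial_{z_i}\Delta_r}\big|\,W_i\Big]+CG-c(x,\beta)\Big(\frac{sf}F+A\Big). \tag{8}$$

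The constant $C$ does not depend on $A$, $x$, or $\beta$. In case (S), we have $c=0$ and can take $C=0$.

*Small types.* We bound (8) from above by setting $A=0$ and let $x\to0$. Because the joint density is continuous and positive, there is a constant $\phi_0>0$ such that

$$g_K(x)\sim\frac{\phi_0\,x^{m-2}}{(m-2)!},\qquad\Pr[Y_{K-1}>x>Y_K\mid X=x]\sim\frac{\phi_0\,x^{m-1}}{(m-1)!}.$$

For the same reason, given $X=Y_K=x$, the vector $(F(Y_{K+j-2})/F(x))_{j=3}^m$ converges in distribution to $(T_j)_{j=3}^m$. Both $G$ and the $g_r$ with $r<K$ are $O(x^{m-1})$. Ranks $r<K$ contribute $O(x^m)$ to $c$.

All bids that enter (8) are at most $\Lambda x$. Uniformly in $\beta$, we therefore have

$$\overline{\partial_b\Delta_K}\to-(\lambda_1+\lambda_2),\qquad\overline{\partial_{z_{K+j-2}}\Delta_K}\to-\lambda_j,\qquad\frac{c\,f}{g_KF}\to\frac{\lambda_1}{m-1}.$$

So the right-hand side of (8) is at most $g_K(x)(-M(s)+o(1))$. Fix $x_0\in(0,1)$, independent of $A$, such that it is at most a negative constant times $F^{m-2}$ on $(0,x_0]$.

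*Other types.* Let $x\ge x_0$. In case (F), $c$ is bounded below by a positive constant, and the first two terms of (8) are bounded independently of $A$. For large $A$, the right-hand side is at most $-1$.

In case (S), compactness gives $\partial_b\Delta_r\le-c_1<0$. Given $X=Y_r=x$, the density of the lower types is within a constant factor of the density of uniform order statistics on $[0,x]$. Each $Y_i$ with $i>r$ thus has density at most $C'/x_0$, and $\mathbb E_r[W_i]\le C'/(x_0A)$. For large $A$, each expectation in (8) is at most $-c_1/2$. Finally, $g_1$ is bounded away from zero on $[x_0,1]$.

In both cases, (5) follows for a small $\mu>0$. ∎

### 4.2 Uniqueness and convergence

**Theorem 4.1.** *Assume (F) or (S), and assume (7).*

1. *For every schedule, every trajectory converges uniformly to $\beta^*$.*
2. *The BNE $\beta^*$ is the only strategy in $\mathcal B$ whose gradient vanishes almost everywhere.*
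3. *Let $\kappa\ge\kappa_0>0$, and let $s\in[0,1)$ satisfy $M(s)>0$. There is a constant $C$, independent of the trajectory, such that*

$$\|\beta(t,\cdot)-\beta^*\|_\infty\le\begin{cases}Ce^{-t/C}&\text{if }m=2,\\ C(1+t)^{-(1-s)/(m-2)}&\text{if }m\ge3.\end{cases} \tag{9}$$

*Proof.* By (7) and continuity, $M(s)>0$ for some $s<1$. Lemmas 4.1 and 3.2 give part 1.

For part 2, let $\beta$ have vanishing gradient. In case (F), $\beta'=a/c$ is continuous on $(0,1)$. In case (S), $a(\cdot,\beta)=0$, so $v(x,\beta,p)=0$ for all $p$. In either case, $\beta$ is a constant trajectory for $\kappa\equiv1$, and part 1 gives $\beta=\beta^*$.

For part 3, take $A$ and $\mu$ from Lemma 4.1. Let $\Psi=\theta(t)F^se^{Ax}$, where

$$\theta(0)=L,\qquad\frac{\theta'}{\theta}=-\frac{\mu\kappa_0}{\Lambda}\Big(\frac\theta L\Big)^{(m-2)/(1-s)}.$$

If $x>0$ and $\Psi\le LF$, then $F\ge(\theta/L)^{1/(1-s)}$. So Lemma 3.1 applies with $\varepsilon=0$ and $t_0=0$, and it gives $\|d(t,\cdot)\|_\infty\le e^A\theta(t)$. Solving the equation for $\theta$ yields (9). ∎

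**Remark 4.1.** Let $\alpha_1\ge\dots\ge\alpha_K>0$ be click-through rates, and let $V$ be a $C^2$ utility function with $V(0)=0$ and $V'>0$. The generalized first-price auction $u_r=\alpha_rV(x-b_r)$ satisfies (F). The GSP auction $u_r=\alpha_rV(x-b_{r+1})$ satisfies (S). In both, $M(0)=\alpha_KV'(0)>0$. Whenever an equilibrium as in Section 3.1 exists, Theorem 4.1 therefore applies with $s=0$, regardless of risk attitude and correlation.

For example, the GSP auction with three risk-neutral bidders, independent uniform values, and $\alpha=(1,\frac12)$ has

$$a(x,\beta)=x-(1+x)\beta(x)+\int_0^x\beta(y)\,\mathrm dy,\qquad c=0.$$

Its equilibrium is $\beta^*(x)=\log(1+x)$, and the gradient flow converges to it exponentially fast.

## 5 Single-object sealed-bid auctions

Now let $K=1$, let the values be independent, and let

$$u_1=x-\sum_{j=1}^n\lambda_jb_j,\qquad\lambda_j\ge0,\qquad\sum_{j=1}^n\lambda_j=1.$$

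We do not assume (F) or (S). Here $m=n$. With $G=F^{n-1}$ and $g=G'$,

$$R(x,\beta,p)=g(x)\Big[x-(\lambda_1+\lambda_2)\beta(x)-\sum_{j=3}^n\lambda_j\,\mathbb E\,\beta\big(F^{-1}(T_jF(x))\big)\Big]-\lambda_1G(x)\,p. \tag{10}$$

A strategy in $\mathcal B$ that satisfies the first-order condition is a BNE. Indeed, the payoff of type $x$ from imitating type $z$ then has derivative $(x-z)g(z)$, and bids above $\beta(1)$ do not help. For the uniform prior, every such auction therefore has the equilibrium

$$\beta^*(x)=\frac{(n-1)\,x}{\sum_j(n+1-j)\lambda_j}.$$

**Theorem 5.1.** *If (1) holds, then, for every schedule, every trajectory converges uniformly to $\beta^*$. If (1) fails, then every $W^{1,\infty}$-neighborhood of $\beta^*$ contains a classical solution of (4), for some schedule, such that $\beta(t,x)$ converges for no $x>0$.*

We prove the two directions in turn.

### 5.1 Convergence

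Theorem 4.1 covers strict inequality in (1). To include equality, we use that the error of nearby types has the same sign as the error at the peak.

*Proof of the first statement.* Fix $\varepsilon>0$ and $A=1$. Suppose that $|d(x)|\ge\varepsilon F(x)$ and that (6) holds. Put $y_j=F^{-1}(T_jF(x))$. If $T_j\ge1-\varepsilon/L$, then $d(y_j)/d(x)\ge0$ by (2). Otherwise, $d(y_j)/d(x)\ge-T_j^s$ by (6).

Subtract the first-order condition from (10) and use $Gf/F=g/(n-1)$. This gives

$$\frac{R(x,\beta,p)}{d(x)}\le-g(x)\Big[M(s)+\sum_{j=3}^n\lambda_j\,\mathbb E\big[T_j^s\,\mathbf 1_{\{T_j\ge1-\varepsilon/L\}}\big]\Big].$$

At $s=1$, both summands in the bracket are nonnegative. The first is positive if $\lambda_j=0$ for all $j\ge3$, and the second is positive otherwise. By continuity, the bracket is positive for some $s<1$. Since $g\ge(\min f)F^{n-2}$, condition $\mathrm{PM}(1,\varepsilon,s,\mu)$ holds for some $\mu>0$. Lemma 3.2 completes the proof. ∎

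### 5.2 Cycles

If (1) fails, a type wants to overbid when most lower types underbid, and conversely. We let waves of adjustment sweep from high types to low types. The obstacle is the slope term in (10), which resists a single sharp front. We avoid it with a fine train of pulses whose edges move only when the slope term has the favorable sign.

*Proof of the second statement.* Failure of (1) implies $n\ge3$. Put $\sigma=\log F(x)$, and consider errors of the form $d=\eta F(x)w(\sigma)$ with $\eta>0$. By (10),

$$R(x,\beta,\beta'(x))=-\eta\,gF\,\mathcal Lw,\qquad\mathcal Lw:=\frac{\lambda_1}{n-1}\partial_\sigma w+\bar\lambda w+\int_0^\infty w(\sigma-r)\,\nu(\mathrm dr). \tag{11}$$

Here $\bar\lambda:=\frac n{n-1}\lambda_1+\lambda_2$ and $\nu(S):=\sum_{j\ge3}\lambda_j\mathbb E[T_j\mathbf 1_{\{-\log T_j\in S\}}]$. The measure $\nu$ is finite and absolutely continuous. Since (1) fails, its total mass is $\bar\lambda+2c_0$ for some $c_0>0$.

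*Step 1: the pulse train.* Let $N\ge3$ be an integer, $\rho=1/N$, $\ell=\sqrt N$, and $0<h\le1$. We choose $N$ and then $h$ below. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[\rho,\infty)$. Define

$$J(\vartheta):=\sum_{i\ge0}H(\vartheta-2i),\qquad P(\vartheta):=(1-2\rho)J(\vartheta-1),\qquad Q(\vartheta):=\rho+(1-2\rho)J(\vartheta).$$

Then $\rho\le Q-P\le1-\rho$. For each integer $i\ge0$, these functions behave as follows.

| Range of $\vartheta$ | Behavior |
|---|---|
| $[2i-1+\rho,\ 2i]$ | $P$ and $Q$ are constant, and $Q-P=\rho$ |
| $[2i,\ 2i+\rho]$ | only $Q$ increases |
| $[2i+\rho,\ 2i+1]$ | $P$ and $Q$ are constant, and $Q-P=1-\rho$ |
| $[2i+1,\ 2i+1+\rho]$ | only $P$ increases |

Both are constant for $\vartheta\le0$. For a clock variable $\tau\ge0$, put $\vartheta=\tau+\sigma/\ell$ and

$$w(\tau,\sigma):=-1+2\sum_{j\in\mathbb Z}\Big[H\Big(\frac\sigma h-j-P(\vartheta)\Big)-H\Big(\frac\sigma h-j-Q(\vartheta)\Big)\Big].$$

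This function is smooth, has bounded derivatives, and takes values in $[-1,1]$. Its rising edges are the points with $\sigma/h\in(P,P+\rho)$ modulo $1$. Its falling edges are the points with $\sigma/h\in(Q,Q+\rho)$ modulo $1$. The two sets are disjoint. Given $N$, we take $h$ so small that $hP'\le\ell$ and $hQ'\le\ell$.

*Step 2: the motion follows the gradient.* We claim that, for large $N$,

$$\partial_\tau w>0\ \Rightarrow\ \mathcal Lw\le-c_0,\qquad\partial_\tau w<0\ \Rightarrow\ \mathcal Lw\ge c_0. \tag{12}$$

Suppose that $\partial_\tau w>0$. Then the point lies on a falling edge, and $\vartheta\in[2i,2i+\rho]$ for some $i\ge0$. On this edge,

$$\partial_\sigma w=-2H'\cdot\big(1/h-Q'/\ell\big)\le0.$$

For $r\in[\rho\ell,(1-\rho)\ell]$, the phase $\vartheta-r/\ell$ lies in $[2i-1+\rho,2i]$. For these $r$, we have $w(\tau,\sigma-r)=-1$ outside an $h$-periodic set that occupies a fraction $2\rho$ of each period.

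Let $S:=\{r>0:w(\tau,\sigma-r)\ne-1\}$. For any fixed $r_0$ and large $N$, the set $S\cap(0,r_0)$ has Lebesgue measure at most $N^{-1/2}+2(r_0+1)/N$. Since $\nu$ is finite and absolutely continuous, we can fix $N$ such that $\nu(S)\le c_0/2$, uniformly in the point and in $h\le1$. Then

$$\mathcal Lw\le\bar\lambda-(\bar\lambda+2c_0)+2\nu(S)\le-c_0.$$

If $\partial_\tau w<0$, the point lies on a rising edge, $\vartheta\in[2i+1,2i+1+\rho]$, and $\partial_\sigma w\ge0$. The phases $\vartheta-r/\ell$ now lie in $[2i+\rho,2i+1]$, where $w=1$ outside a fraction $2\rho$ of each period. The same estimate gives $\mathcal Lw\ge c_0$.

*Step 3: the schedule.* Let $\tau(t)$ solve $\tau'=e^{-(n-2)\ell\tau}$ with $\tau(0)=0$, so that $\tau(t)\to\infty$. For $x>0$, define

$$\beta(t,x):=\beta^*(x)+\eta F(x)\,w\big(\tau(t),\log F(x)\big),\qquad\kappa:=\frac{\tau'\,\partial_x\beta\;|\partial_\tau w|}{g\,\max\{|\mathcal Lw|,c_0\}},$$

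and let both vanish at $x=0$. Since $\partial_x\beta=\beta^{*\prime}+\eta f(w+\partial_\sigma w)$, a small $\eta$ keeps $\beta(t,\cdot)$ in $\mathcal B$ and in the given neighborhood of $\beta^*$. By (11) and (12), $\beta$ solves (4) classically for $x>0$.

The function $\kappa$ vanishes unless $F(x)\ge e^{-\ell\tau}$, and in that region $\tau'/g\le1/\min f$. So $\kappa$ is bounded and continuous.

Fix $x>0$. Once $\vartheta\ge0$, increasing $\tau$ by $2N$ increases both $P$ and $Q$ by the integer $N-2$. Hence $w$ is eventually $2N$-periodic in $\tau$. In each period it takes the value $-1$, when $\sigma/h-P\in\mathbb Z$, and the value $1$, when $\sigma/h-Q\in\mathbb Z$. Thus $\beta(t,x)$ does not converge.

By continuity and periodicity, $|\partial_\tau w|$ is bounded away from zero on a fixed neighborhood of $x$ during a fixed part of every late period. Since $g$ and $\mathcal Lw$ are bounded, $\kappa$ is at least a positive constant times $\tau'|\partial_\tau w|$. This proves (3), so $\kappa$ is a schedule. ∎

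**Remark 5.1.** Under the uniform prior, the expected $j$-th highest equilibrium bid is proportional to $n+1-j$. Condition (1) then says that the two highest bids account for at least half of the revenue. If the winner pays the average of all bids, it holds exactly for $n\le6$. If she pays the average of the losing bids, it holds exactly for $n\le4$.

## 6 The $k$-th price sealed-bid auction

The cycles of Section 5 use a time-dependent schedule. We now consider the plain gradient flow for $\lambda_k=1$. We use a power prior whose density is unbounded at zero. Formula (10) and the equilibrium criterion following it remain valid for $x>0$.

We need the Hopf bifurcation theorem (see Crandall and Rabinowitz 1977) in the following form. Consider a smooth family of vector fields with a common zero, depending on a real parameter $\gamma$. Suppose that at $\gamma_0$ the linearization has simple eigenvalues $\pm\mathrm i\xi_0\ne0$ and no other eigenvalues on the imaginary axis. Suppose also that this pair crosses the axis with nonzero speed. Then there are nonconstant periodic solutions that converge uniformly to the zero, with parameters converging to $\gamma_0$.

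**Theorem 6.1.** *Let $n\ge k\ge4$ and $F(x)=x^{1/(n-1)}$. The $k$-th price auction has a linear BNE $\beta^*(x)=\alpha x$. For $\delta<\alpha<\Lambda$, it is the only strategy in $\mathcal B$ with vanishing gradient. Every $W^{1,\infty}$-neighborhood of $\beta^*$ contains a nonconstant, time-periodic classical solution of (4) with $\kappa\equiv1$.*

*Proof.* Here $g=1$, so (4) reads

$$\partial_t\beta\;\partial_x\beta=x-\mathbb E\,\beta\big(t,xT_k^{n-1}\big). \tag{13}$$

By the product representation of uniform order statistics, $-\log T_k^{n-1}$ is a sum of independent exponential variables with rates $\mu_j=(n-1-j)/(n-1)$, $j=1,\dots,k-2$. Put $\rho_j:=1+\mu_j$ and $\alpha:=\prod_j\rho_j/\mu_j$.

Write $\beta(x)=\alpha x\,w(\log x)$ with $w$ bounded and continuous, and define

$$z_0:=w,\qquad z_j(\sigma):=\int_0^\infty\rho_je^{-\rho_jr}z_{j-1}(\sigma-r)\,\mathrm dr.$$

Then $\mathbb E\,\beta(xT_k^{n-1})=x\,z_{k-2}(\log x)$. Moreover, $z_j$ is the unique solution of

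$$z_j'=\rho_j(z_{j-1}-z_j) \tag{14}$$

that is bounded as $\sigma\to-\infty$. The gradient vanishes if and only if $z_{k-2}\equiv1$. By (14), this is equivalent to $w\equiv1$, which proves the claims about $\beta^*$.

Next, the function $\beta(t,x)=\alpha x\,w\big(\log x+t/(\alpha^2\gamma)\big)$ with $\gamma>0$ solves (13) if $w'(w+w')=\gamma(1-z_{k-2})$. It suffices that

$$w'=\tfrac12\Big(\sqrt{w^2+4\gamma(1-z_{k-2})}-w\Big). \tag{15}$$

Equations (14) and (15) define a smooth vector field near its zero $(1,\dots,1)\in\mathbb R^{k-1}$. The eigenvalues of the linearization are the solutions of

$$\Pi(\zeta):=\zeta\prod_{j=1}^{k-2}\Big(1+\frac\zeta{\rho_j}\Big)=-\gamma.$$

For $\xi>0$, the argument of $\Pi(\mathrm i\xi)$ increases from $\pi/2$ to $(k-1)\pi/2$. Since $k\ge4$, it equals $\pi$ at some $\xi_0$. Put $\gamma_0:=|\Pi(\mathrm i\xi_0)|$. The modulus $|\Pi(\mathrm i\xi)|$ is strictly increasing in $|\xi|$, so $\pm\mathrm i\xi_0$ are the only eigenvalues on the imaginary axis at $\gamma_0$. Furthermore,

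$$\operatorname{Re}\frac{\Pi'(\mathrm i\xi_0)}{\Pi(\mathrm i\xi_0)}=\sum_{j=1}^{k-2}\frac{\rho_j}{\rho_j^2+\xi_0^2}>0.$$

Hence these eigenvalues are simple, and $\mathrm d\zeta/\mathrm d\gamma=\Pi/(\gamma\Pi')$ has positive real part there.

The Hopf theorem yields nonconstant periodic solutions arbitrarily close to $(1,\dots,1)$. They are bounded, so their components $z_j$ are the convolutions defined above. In particular, $w$ is nonconstant. By (15), $w'$ is also uniformly small. The corresponding $\beta$ is thus a nonconstant periodic solution of (13), and its slope $\alpha(w+w')$ is uniformly close to $\alpha$. ∎

**Remark 6.1.** The same proof, with $\mu_j=n-1-j$, applies to the uniform prior with the time-independent but unbounded learning rate $1/g$. This is the gradient flow for the inner product of $L^2(G)$.

## 7 Conclusions

Global convergence of symmetric gradient learning requires neither a Möbius structure nor order-preserving dynamics. In the position auctions of Section 4, it follows from a dominance condition at the lowest type. For linear single-object price rules, condition (1) is exact, and it separates auctions that are equivalent in revenue. Uniqueness of the stationary point is not enough, as the $k$-th price auctions show.

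Some questions remain open. The necessity of (1) refers to convergence under all schedules, and a particular schedule may converge when (1) fails. In particular, we do not know whether the plain gradient flow converges globally in the third-price auction. We also make no claim about the stability of the orbits in Theorem 6.1, or about bidders who learn separate bid functions.

## Appendix A: Existence of trajectories and a discrete-time algorithm

We construct trajectories as limits of an explicit gradient method. Let $\mathcal H(t,x,\beta,p):=\kappa(t,x)v(x,\beta,p)$, extended to all real $p$ by clipping $p$ to $[\delta,\Lambda]$. This function is bounded and continuous. It is Lipschitz in $p$ with some constant $\omega>0$.

**Algorithm 1.** Choose $h=1/J$ with $J\in\mathbb N$, nodes $x_j=jh$, and the time step $\tau=h/(3\omega)$. The iterate $\beta^k\in\mathcal B$ is piecewise linear with nodal values $b_j^k$. One step proceeds as follows.

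1. Compute $p_j=(b_j^k-b_{j-1}^k)/h$ for $1\le j\le J$, and set $p_{J+1}=p_J$.
2. Set $\tilde b_j=b_j^k+\tau\big[\mathcal H(k\tau,x_j,\beta^k,p_j)+\omega(p_{j+1}-p_j)\big]$.
3. Set $b_0^{k+1}=0$. For $j=1,\dots,J$, let $b_j^{k+1}$ be the median of $\tilde b_j$, $b_{j-1}^{k+1}+\delta h$, and $b_{j-1}^{k+1}+\Lambda h$.

**Proposition A.1.** *Every sequence of runs with $h\to0$, interpolated linearly in time, has a subsequence that converges locally uniformly to a trajectory. In particular, a trajectory starts from every strategy in $\mathcal B$.*

*Proof.* We have $|\tilde b_j-b_j^k|\le C\tau$. The old value $b_j^k$ is the median of itself, $b_{j-1}^k+\delta h$, and $b_{j-1}^k+\Lambda h$. The median is $1$-Lipschitz in the maximum norm, so induction on $j$ gives $|b_j^{k+1}-b_j^k|\le C\tau$. By the Arzelà–Ascoli theorem, a subsequence converges to some $\beta$ with $\beta(t,\cdot)\in\mathcal B$.

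Let $\beta-\varphi$ have a local maximum at $(t,x)$ as in Problem 1, with $\partial_x\varphi>\delta$. After adding a quadratic to $\varphi$, we may assume that the maximum is strict. Maximize the difference between the iterates and $\varphi$ over nearby grid points with time at most $t$. The maximizers $((k+1)\tau,x_j)$ tend to $(t,x)$. For small $h$, maximality gives $b_j^{k+1}-b_{j-1}^{k+1}>\delta h$, and hence $b_j^{k+1}\le\tilde b_j$.

Hold the argument $\beta^k$ of $\mathcal H$ fixed. By the choice of $\omega$ and $\tau$, the value $\tilde b_j$ is then nondecreasing in $b_{j-1}^k$, $b_j^k$, and $b_{j+1}^k$. Adding a constant to all three adds the same constant to $\tilde b_j$. Maximality therefore implies

$$\frac{\varphi((k+1)\tau,x_j)-\varphi(k\tau,x_j)}\tau\le\mathcal H(k\tau,x_j,\beta^k,p_j^\varphi)+\omega\big(p_{j+1}^\varphi-p_j^\varphi\big),$$

where the $p_j^\varphi$ are the difference quotients of $\varphi(k\tau,\cdot)$. As $h\to0$, this becomes $\partial_t\varphi\le\kappa v$.

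At a minimum with $\partial_x\varphi<\Lambda$, we obtain $b_j^{k+1}\ge\tilde b_j$ in the same way, and all inequalities reverse. For the last claim, start each run from the interpolant of the given strategy. ∎

**Proposition A.2.** *Under the assumptions of Theorem 4.1, let $\kappa\equiv1$, and let $E(t)$ be the right-hand side of (9). For arbitrary initial iterates and every $T>0$,*

$$\limsup_{h\to0}\ \sup_{k\tau\ge T}\|\beta^k-\beta^*\|_\infty\le E(T).$$

*Proof.* Take any sequence of runs with $h\to0$ and any indices $k$ with $k\tau\ge T$. Since the algorithm is autonomous, we may regard step $k-\lfloor T/\tau\rfloor$ as the start of the run. By Proposition A.1, every subsequence of the selected iterates has a further subsequence that converges to the value of a trajectory at time $T$. The bound follows from (9). ∎
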